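# WHEN THE POSTERIOR DISTRIBUTION OF A FINITE POPULATION TOTAL DETERMINES THE PRIOR

Claude

*Autonomous unpublished manuscript*

A finite population has a Dirichlet-multinomial prior whose index measure $\alpha$ has a density and a support bounded below. Suppose that $n\ge1$ units are observed and $m\ge 1$ are not. We show that if the density is square integrable, the posterior distribution of the population total determines $\alpha$ among all atomless index measures. This holds for every sample and needs no moment condition. Without a sample it fails, even for bounded densities. For $n=1$ and $1<p<\infty$, every such $\alpha$ with a density in $L^p$ is determined if and only if $1+2^{-w}+\cdots+m^{-w}$ has no zero with $\operatorname{Re}w>2-1/p$. This is the case for all $p>1$ exactly when $m\le18$ or $m=20,21,28$.

*AMS 2020 subject classifications.* Primary 62D05, 62E10; secondary 11M41.

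*Key words and phrases.* Finite population, Dirichlet-multinomial process, identifiability, random means, partial sums of the zeta function.

**1. Introduction.** Extending the work of Ericson (1969) on categorical populations, Lo (1986) found the posterior for a Dirichlet-multinomial prior with an arbitrary index measure $\alpha$. He also showed that $\alpha$ drops out of the large-sample posterior distribution of the population mean. We ask whether any part of $\alpha$ is lost in a finite sample. Can a reader who is given the data and the posterior distribution of the population total recover the prior?

For an infinite population the answer is known. Among index measures of a given mass with a finite logarithmic moment, the distribution of the mean of a Dirichlet process determines the index (Cifarelli and Regazzini (1990); Lijoi and Regazzini (2004)). This applies equally before and after sampling. Pitman (2018) surveys such random means, and Prokhorov and Ushakov (2002) treat the corresponding problem for sums of iid variables. For a finite population, an index of known mass and bounded support can be recovered from the moments of the total. We know of no earlier result for a finite population that is free of tail conditions.

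In a finite population it matters whether a sample has been taken. Section 2 gives the distribution of the total. In Section 3 we prove that any nonempty sample determines an index with an $L^p$ density on a half-line, $1<p<\infty$, provided a certain Dirichlet polynomial has no zero to the right of $2-1/p$. The proviso always holds for $p=2$. In Section 4 we show that it is also necessary when the observed values are all equal and the mass of $\alpha$ is at least the number of unobserved units. For one observation the polynomial is a partial sum of the Riemann zeta function, and the question reduces to a problem of Turán (1948) whose last cases were settled by Platt and Trudgian (2016). Section 4 also shows that uniqueness can fail with no sample, or on the whole line.

Two ideas are borrowed. Building oscillating perturbations from the complex zeros of an exponential polynomial goes back to Linnik; see Kagan, Linnik and Rao (1973, Chapter 2). Repeated differentiation of a dilation equation is familiar from the theory of refinable functions (Daubechies and Lagarias (1991)).

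**2. The posterior distribution of the total.** Let $\alpha$ be a finite measure on $\mathbb R$ with mass $a>0$. The population $X_1,\dots,X_N$ is an iid sample from a Dirichlet process with index $\alpha$. Let $x_1,\dots,x_n$ be the observed values, $\nu=\sum\delta_{x_i}$ and $m=N-n\ge1$. By Theorem 2.1 of Lo (1986), the $m$ unobserved variables are conditionally a sample from a Dirichlet process with index $\alpha+\nu$. We use this version of the posterior for every sample, and write $\Pi(\alpha)$ for the resulting distribution of the sum of the unobserved variables. The population total and mean are known affine functions of that sum.

DEFINITION 2.1. Fix $m$ and the sample. An atomless $\alpha$ is *determined* if no other atomless finite measure $\alpha'$ on $\mathbb R$ has $\Pi(\alpha')=\Pi(\alpha)$. The class $\mathcal A_p$ consists of the index measures that have a density in $L^p$ and a support bounded below.

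Define the cycle index polynomials by $\sum_{i\ge0}Z_i(u_1,\dots,u_i)t^i=\exp(\sum_{j\ge1}u_jt^j/j)$. Their coefficients are nonnegative, and

$$\frac{\partial Z_m}{\partial u_j}=\frac{Z_{m-j}}j,\qquad Z_i(c,\dots,c)=b_i(c):=\frac{c(c+1)\cdots(c+i-1)}{i!}.\tag{2.1}$$

For a measure $\beta$, let $\beta^{(j)}$ be its image under $y\mapsto jy$. Put $Z_i[\beta]=Z_i(\beta^{(1)},\dots,\beta^{(i)})$, with products read as convolutions. Then

$$\Pi(\alpha)=Z_m[\alpha+\nu]\big/b_m(a+n).\tag{2.2}$$

Indeed, in the urn scheme of Blackwell and MacQueen (1973), each variable is either a fresh draw from the index or a copy of an earlier variable, each copy having weight one. The histories correspond to the permutations of $m$ objects, with one fresh draw for each cycle, and summing over them gives (2.2).

We shall need to invert a sum of dilations. Let $m\ge2$, let $1=\lambda_1>\dots>\lambda_m>0$ be rational, and let $c_j>0$. Put

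$$D(s)=\sum_{j=1}^mc_j\lambda_j^s,\qquad\sigma=\sup\{\operatorname{Re}s:D(s)=0\}.\tag{2.3}$$

Formal expansion in a geometric series gives $1/D(s)=\sum_\rho e_\rho\rho^s$, where $\rho\le1$ runs over the products of the $\lambda_j$. The following fact is classical in substance (compare Hewitt and Williamson (1957)). We prove it by Bohr's method.

LEMMA 2.1. *If $q>\sigma$, then $\sum_\rho|e_\rho|\rho^q<\infty$.*

PROOF. Write $D(s)=P(p_1^s,\dots,p_v^s)$, where $P$ is a Laurent polynomial and the $p_i$ are distinct primes. Suppose that $P$ vanishes at $(\omega_ip_i^q)_i$, where $|\omega_i|=1$. By Kronecker's theorem, some sequence of vertical translates of $D$ converges locally uniformly to $P((\omega_ip_i^s)_i)$. This function vanishes at $s=q$ and tends to $c_1$ as $s\to+\infty$. By Hurwitz's theorem $D$ has zeros with real parts tending to $q$, a contradiction.

Thus for each $q>\sigma$, the function $1/P$ has an absolutely convergent Laurent expansion near the torus $|z_i|=p_i^q$. Its coefficients are locally constant in $q$, hence constant. For large $q$ they are those of the geometric series. □

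**3. Recovery of the prior from a nonempty sample.** Let $k\ge1$ be the number of observations equal to the sample minimum, and put

$$\zeta_{m,k}(w)=\sum_{j=1}^mb_{m-j}(k)\,j^{-w}.$$

In particular $\zeta_{m,1}(w)=\zeta_m(w):=\sum_{j\le m}j^{-w}$. For $1<p<\infty$, consider the condition

$$\zeta_{m,k}(w)\ne0\quad\text{whenever }\operatorname{Re}w>2-1/p.\tag{3.1}$$

Let $U_jf(y)=j^{-2}f(y/j)$ and $L=\sum_{j\le m}b_{m-j}(k)U_j$. Identities between integrable functions are meant almost everywhere.

LEMMA 3.1. *Assume (3.1). If $u\in L^p(0,1)$ and $Lu=0$ on $(0,1)$, then $u=0$.*

PROOF. Put $w_0=2-1/p$. By Hölder's inequality, $M(w)=\int_0^1u(y)y^{1-w}dy$ is holomorphic for $\operatorname{Re}w<w_0$, and

$$|M(w)|\le C(w_0-\operatorname{Re}w)^{-(1-1/p)}.\tag{3.2}$$

Integrating $Lu=0$ against $y^{1-w}$ gives

$$\zeta_{m,k}(w)M(w)=\sum_jb_{m-j}(k)j^{-w}\int_{1/j}^1u(y)y^{1-w}dy.$$

The right side is entire and of exponential type, so $M$ extends meromorphically to the plane. It has no pole with $\operatorname{Re}w>w_0$ by (3.1), and none with $\operatorname{Re}w=w_0$ by (3.2). By Lindelöf's theorem, an entire quotient of entire functions of exponential type is of exponential type (Koosis (1988, Chapter III)).

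Now $M(1+it)$ is the Fourier transform of the integrable function $u(e^{-v})e^{-v}1_{\{v>0\}}$. By the Paley–Wiener–Schwartz theorem this function has compact support. Hence $u=0$ on some interval $(0,\varepsilon)$. The equation $Lu=0$ expresses $u(y)$ through $u(y/2),\dots,u(y/m)$, so the interval can be doubled until it covers $(0,1)$. □

THEOREM 3.1. *Let $n\ge1$ and $1<p<\infty$, and assume (3.1). Then every $\alpha\in\mathcal A_p$ is determined.*

PROOF. Let $\alpha'$ be atomless with $\Pi(\alpha')=\Pi(\alpha)$. We show that $\alpha-\alpha'$ has an analytic density which vanishes on a half-line.

*Step 1: a linear equation.* By (2.2), the atoms of $\Pi(\alpha)$ have total mass $b_m(n)/b_m(a+n)$, which is strictly decreasing in $a$. Hence $\alpha'$ also has mass $a$. This settles $m=1$, so let $m\ge2$.

The measure $\Pi(\alpha)$ is supported on a half-line and consists of finitely many atoms and an $L^p$ density. Since $Z_m[\alpha'+\nu]\ge(\alpha')^{(m)}/m$, it follows that $\alpha'\in\mathcal A_p$.

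Translate so that the sample minimum is $0$, and choose $\ell\ge0$ so that $\alpha$ and $\alpha'$ are supported on $[-\ell,\infty)$. Let $d$ be the smallest positive observation, or $d=1$ if there is none. Let $f$ be the density of $\alpha-\alpha'$. By (2.1) and (2.2),

$$\sum_{j=1}^m\mu_j*U_jf=0,\qquad\mu_j=\int_0^1Z_{m-j}[t\alpha+(1-t)\alpha'+\nu]\,dt.\tag{3.3}$$

Here $\mu_j=A_j+g_j(y)\,dy$, where $g_j\in L^1\cap L^p$ is supported on $[-m\ell,\infty)$ and $A_j=Z_{m-j}[\nu]$. The measure $A_j$ has an atom of mass $b_{m-j}(k)$ at $0$ and finitely many other atoms, all in $[d,\infty)$. Also $A_m=\delta_0$. Define

$$Tu=\sum_jA_j*U_ju,\qquad Ku=\sum_jg_j*U_ju,\qquad h=Tf=-Kf.$$

By Young's inequality, $h\in L^q$ for some $q\in(p,\infty)$, which we fix.

*Step 2: solving for $f$ on $J=(-\infty,d/2)$.* Isolating the term $j=m$ in $Tf=h$ gives

$$f(y)=m^2h(my)-\sum_{j<m}\frac{m^2}{j^2}\int f\Big(\frac{my-c}j\Big)A_j(dc).$$

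For $y<0$, every argument of $f$ on the right is at most $my/(m-1)$. Since $f$ vanishes below $-\ell$, finitely many substitutions eliminate $f$ from the right side for all $y<-d/(2m)$. On that half-line $f$ is therefore a finite linear combination of functions $h\circ\gamma$, where each $\gamma$ is increasing and affine with $\gamma(y)\le y$.

For $y\in J$, the difference $Tf(y)-Lf(y)$ involves $f$ only at points $(y-c)/j$ with $c\ge d$, and these lie below $-d/(2m)$. Hence $Lf=Bh$ on $J$, where $B$ is a finite linear combination of compositions with increasing affine maps of $J$ into itself. Such an operator is bounded on every Sobolev space $W^{r,q}(J)$, $r\ge0$.

On each of these spaces $U_i$ has norm at most $i^{-(2-1/q)}$, and $U_iU_j=U_{ij}$. Since $2-1/q>2-1/p$, Lemma 2.1 applied to $D=\zeta_{m,k}$ shows that $L$ has the bounded inverse $L^{-1}=\sum_ie_{1/i}U_i$ on all of them.

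The function $f-L^{-1}Bh$ is annihilated by $L$ on $J$, and it lies in $L^p$ of every bounded subinterval. After scaling and reflection, Lemma 3.1 applies on $(0,d/2)$ and on each interval $(-R,0)$. Thus

$$f=L^{-1}Bh\quad\text{on }J.\tag{3.4}$$

*Step 3: $f$ is smooth.* Choose a smooth $\chi$ with $0\le\chi\le1$ which equals $1$ on $[-\ell,d/4]$ and has compact support in $(-\ell-1,d/2)$. Put $\chi_+=(1-\chi)1_{(0,\infty)}$ and $b=b_{m-1}(k)$, and define

$$Vu=b^{-1}\chi_+(Tu-bu),\qquad Pu=\chi L^{-1}Bu+b^{-1}\chi_+u.$$

Since $f=\chi f+\chi_+f$, equations (3.4) and $Tf=h$ give

$$f+Vf=Ph.\tag{3.5}$$

For $\theta>0$ put $\|u\|=\|e^{-\theta y}u\|_{L^q(\mathbb R)}$. The operator $V$ is a finite linear combination of the maps $u\mapsto\chi_+(y)u((y-c)/j)$ with $(j,c)\ne(1,0)$. Wherever $\chi_+(y)\ne0$ we have $(y-c)/j\le y-d/8$. Each of these maps therefore has norm at most $me^{-\theta d/8}$, and the same is true with $p$ in place of $q$. Fix $\theta$ so large that the resulting bound for $V$ is at most $1/2$ and

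$$\int_{(0,\infty)}e^{-\theta c}A_1(dc)\le b/2.\tag{3.6}$$

By (3.5), $f=\sum_{i\ge0}(-V)^iPh$ in the weighted $L^p$ norm. The series also converges in $\|\cdot\|$, so $\|f\|<\infty$.

Let $H_r$ be the space of functions with $\|u^{(i)}\|<\infty$ for $0\le i\le r$, the derivatives being weak. Let $H_r^0$ be the subspace of functions vanishing below $-\ell-1$. Step 2 shows that $P:H_r\to H_r^0$ is bounded. By Leibniz's rule,

$$\|(Vu)^{(i)}\|\le\tfrac12\|u^{(i)}\|+C_i\sum_{l<i}\|u^{(l)}\|.$$

Hence $V$ has norm at most $3/4$ on $H_r^0$ if we use the norm $\sum_{i\le r}\eta^i\|u^{(i)}\|$ with $\eta=\eta(r)$ small. Moreover, for $u\in H_i^0$ and any signed measure $\mu$,

$$\|(\mu*U_ju)^{(i)}\|\le j^{-i}e^{m\theta(\ell+1)}\,\|u^{(i)}\|\int e^{-\theta y}|\mu|(dy).\tag{3.7}$$

Fix $r$. Write each $g_j$ as the sum of a function that is small in $L^1(e^{-\theta y}dy)$ and a function in $C_c^\infty$, and write $K=K_1+K_2$ accordingly. By (3.7) we can make the norm of $PK_1$ less than $1/4$ on both $H_0^0$ and $H_r^0$. The kernels of $K_2$ are smooth, so $K_2f\in H_r$. Substituting $h=-Kf$ in (3.5) gives

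$$(I+V+PK_1)f=-PK_2f\in H_r^0.$$

The Neumann series for $f$ converges in both spaces. Therefore $f\in H_r^0$ for every $r$, with the same $\theta$.

*Step 4: $f$ is analytic.* Differentiate (3.3) $r$ times to obtain

$$bf^{(r)}=-(A_1-b\delta_0)*f^{(r)}-g_1*f^{(r)}-\sum_{j\ge2}(\mu_j*U_jf)^{(r)}.$$

By (3.6), the first term on the right has norm at most $(b/2)\|f^{(r)}\|$. By (3.7), the last has norm at most $(b/8)\|f^{(r)}\|$ for all large $r$. For the middle term choose $\psi\in C_c^\infty$ with $\int|g_1-\psi|e^{-\theta y}dy\le b/8$, and note that $\psi*f^{(r)}=\psi'*f^{(r-1)}$. It follows that

$$(b/4)\|f^{(r)}\|\le\|f^{(r-1)}\|\int|\psi'(y)|e^{-\theta y}dy$$

for all large $r$. So $\|f^{(r)}\|$ grows at most geometrically in $r$. By Sobolev's inequality, so does the supremum of $|f^{(r)}|$ on any bounded interval. Hence $f$ is real analytic on $\mathbb R$. It vanishes below $-\ell$, so $f=0$. □

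COROLLARY 3.1. *For every $m$ and every nonempty sample, every $\alpha\in\mathcal A_2$ is determined.*

PROOF. Let $\operatorname{Re}w\ge3/2$. For $M\ge1$,

$$(1-2^{-w})\zeta_M(w)-1=\sum_{3\le j\le M,\ j\text{ odd}}j^{-w}-\sum_{M<j\le2M,\ j\text{ even}}j^{-w}.$$

The first sum has modulus at most $(1-2^{-3/2})\zeta(3/2)-1<0.69$, and it is empty if $M=1$. The second has modulus at most $\frac12(M+1)^{-1/2}$, which is below $0.29$ if $M\ge2$. So the left side always has modulus less than $1$.

Since $b_i(k)$ is nondecreasing in $i$, the function $\zeta_{m,k}/b_{m-1}(k)$ is a convex combination of $\zeta_1,\dots,\zeta_m$. It therefore does not vanish at $w$, and (3.1) holds with $p=2$. □

**4. Different priors with the same distribution of the total.** We now use a zero of $D$ to perturb a Laplace transform. Let $\Omega=\{z\ne0:|\arg z|<3\pi/4\}$ and $\Omega_\tau=\Omega\cap\{|z|<\tau\}$. Call a function on either set *admissible* if it is holomorphic and real on the positive axis.

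Keep the notation (2.3). For a real polynomial $F$ in $m$ variables and a function $\varphi$ on $\Omega$, write $F[\varphi](z)=F(\varphi(\lambda_1z),\dots,\varphi(\lambda_mz))$.

LEMMA 4.1. *Let $\varphi$ be bounded and admissible on $\Omega$, and put $F_j=(\partial_jF)[\varphi]$. Suppose that $0<\kappa<\sigma$, $v>0$, and*

(a) $F_j(z)=c_j+O(|z|^\kappa)$ *for each $j$;*

(b) $\inf_\Omega|F_1|>0$;

(c) $\limsup_{|z|\to\infty}\sum_{j\ge2}\lambda_j^{-v}|F_j(z)/F_1(z)|<1$.

*Then for every $\eta>0$ there is an admissible $\Delta\not\equiv0$ on $\Omega$ such that*

$$F[\varphi+\Delta]=F[\varphi],\qquad|\Delta(z)|\le\eta\min(|z|^\kappa,|z|^{-v}).\tag{4.1}$$

PROOF. We first solve the equation near $0$. Choose a zero $s$ of $D$ whose real part $\beta$ exceeds $\max(\kappa,\sigma-\kappa)$. Put $q=\beta+\kappa$ and $E=\sum|e_\rho|\rho^q$, which is finite by Lemma 2.1. Write

$$F[\varphi+\Delta]-F[\varphi]=\mathcal L\Delta+Q(\Delta),\qquad\mathcal L\Delta(z)=\sum_jc_j\Delta(\lambda_jz).$$

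Then $Q(0)=0$. If $\tau\le1$ and both $\Delta$ and $\Delta'$ are bounded by $|z|^\kappa$ on $\Omega_\tau$, then (a) gives

$$|Q(\Delta)-Q(\Delta')|(z)\le C_1|z|^\kappa\max_j|\Delta-\Delta'|(\lambda_jz),\tag{4.2}$$

with $C_1$ independent of $\tau$. Fix $\tau\le1$ with $2EC_1\tau^\kappa\le1$.

Let $h$ be a positive multiple of $z^s+z^{\bar s}$ with $|h|\le|z|^\beta$ on $\Omega$. Then $\mathcal Lh=0$. For $0<\varepsilon\le1/2$, consider the ball of admissible $u$ on $\Omega_\tau$ with $\sup|u(z)|/|z|^q\le\varepsilon\tau^{-\kappa}$. On this ball $|\varepsilon h+u|\le2\varepsilon|z|^\beta\le|z|^\kappa$. By (4.2), the map

$$u\mapsto-\sum_\rho e_\rho\,Q(\varepsilon h+u)(\rho\,\cdot)$$

sends the ball into itself and has Lipschitz constant at most $1/2$. Its fixed point satisfies $\mathcal Lu=-Q(\varepsilon h+u)$. Thus $\Delta=\varepsilon h+u$ solves the equation in (4.1) on $\Omega_\tau$. It is not identically zero, because $q>\beta$.

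We next continue the solution to $\Omega$. Consider the equation

$$F(\varphi(\lambda_1z)+y_1,\dots,\varphi(\lambda_mz)+y_m)=F[\varphi](z).$$

Since $\varphi$ is bounded and (b) holds, the implicit function theorem applies uniformly in $z\in\Omega$. For small $y=(y_2,\dots,y_m)$ there is a unique small solution $y_1=\Gamma(z,y)$. It is holomorphic, and

$$\Gamma(z,y)=-\sum_{j\ge2}y_jF_j(z)/F_1(z)+O(|y|^2)\tag{4.3}$$

uniformly in $z$. For small $\varepsilon$ we therefore have $\Delta(z)=\Gamma(z,\Delta(\lambda_2z),\dots,\Delta(\lambda_mz))$ on $\Omega_\tau$. This formula extends the solution from $\Omega_t$ to $\Omega_{t/\lambda_2}$ as long as it stays small.

Choose $R\ge1$ so that the sum in (c) is at most some $\vartheta<1$ for $|z|\ge R$. Finitely many extensions give $|\Delta|\le C_2\varepsilon$ on $\Omega_R$, with $C_2$ independent of $\varepsilon$. The bound $|\Delta(z)|\le C_2\varepsilon\min\{1,(R/|z|)^v\}$ then survives every further extension if $\varepsilon$ is small, because (4.3) gives

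$$|\Delta(z)|\le(\vartheta+O(\varepsilon))\,C_2\varepsilon(R/|z|)^v\qquad\text{for }|z|\ge R.$$

Together with $|\Delta|\le2\varepsilon|z|^\kappa$ on $\Omega_\tau$, this proves (4.1) for small $\varepsilon$. □

LEMMA 4.2. *Let $\Delta$ be admissible on $\Omega$ with $|\Delta(z)|\le\eta\min(|z|^\kappa,|z|^{-v})$, where $\kappa,v>0$. Then $\Delta$ is the Laplace transform of a real integrable function $f$ on $(0,\infty)$ with $\int f=0$ and*

$$|f(y)|\le\frac\eta\pi\int_0^\infty e^{-ty/2}\min(t^\kappa,t^{-v})\,dt.\tag{4.4}$$

PROOF. Put $f(y)=(2\pi i)^{-1}\int e^{zy}\Delta(z)\,dz$, integrating upward along the rays $\arg z=\pm2\pi/3$. Then $f$ is real and satisfies (4.4), whose right side is integrable in $y$. Fubini's theorem and Cauchy's formula show that its Laplace transform is $\Delta$. Finally, $\int f=\Delta(0+)=0$. □

The priors to be perturbed are mixtures of exponential distributions. For a weight $\omega\ge0$ with $\int_0^\infty\omega(t)\,dt/t=a$, the density on $(0,\infty)$ and its Laplace transform are

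$$g(y)=\int_0^\infty e^{-ty}\omega(t)\,dt,\qquad\hat\alpha(z)=\int_0^\infty\frac{\omega(t)}{t+z}\,dt.\tag{4.5}$$

On $\Omega$ we have $|t+z|\ge\max(t,|z|)/\sqrt2$. So $\hat\alpha$ is bounded and admissible, with limits $a$ at $0$ and $0$ at infinity.

THEOREM 4.1. *Suppose that all $n\ge1$ observations are equal, that $1<p<\infty$, and that $\zeta_{m,n}$ has a zero with $\operatorname{Re}w>2-1/p$. Then for every $a\ge m$ there are distinct $\alpha,\alpha'\in\mathcal A_p$ of mass $a$ with $\Pi(\alpha)=\Pi(\alpha')$.*

PROOF. We may take the observed value to be $0$. Let $F=Z_m$, $\lambda_j=1/j$ and $c_j=b_{m-j}(n)/j$, so that $D(s)=\zeta_{m,n}(1+s)$. The hypothesis and the proof of Corollary 3.1 give $1-1/p<\sigma\le1/2$. Fix $\kappa\in(1-1/p,\sigma)$.

For small $\varepsilon>0$, define $\alpha$ by (4.5) with

$$\omega(t)=\varepsilon\min\{t^\kappa,1,(\Lambda/t)^\kappa\},\qquad\varepsilon(2/\kappa+\log\Lambda)=a.$$

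Then $g(y)\le C\min(y^{\kappa-1},y^{-\kappa-1})$, so $\alpha\in\mathcal A_p$. Put $\varphi(z)=n+\hat\alpha(1/z)$. By (2.2), $F[\varphi](1/z)/b_m(a+n)$ is the Laplace transform of $\Pi(\alpha)$.

We check the conditions of Lemma 4.1 with $v=1$. Condition (a) follows from (2.1) and $\hat\alpha(z)=O(|z|^{-\kappa})$.

For (b), put $a(z)=\int_{|z|}^\infty\omega(t)\,dt/t\in[0,a]$. Since $\omega\le\varepsilon$, we have for $1\le j\le m$

$$|\hat\alpha(jz)-a(z)|\le\varepsilon\int_0^{|z|}\frac{dt}{|t+jz|}+\varepsilon\int_{|z|}^\infty\frac{j|z|\,dt}{t|t+jz|}\le\sqrt2(m+1)\varepsilon.$$

Hence $F_1(1/z)=b_{m-1}(n+a(z))+O(\varepsilon)$ uniformly on $\Omega$. The main term is at least $1$, so (b) holds for some small $\varepsilon$, which we fix.

For (c), note that $b_{i-1}(n+a)/b_i(n+a)=i/(n+a+i-1)\le1/2$ for $1\le i<m$. As $|z|\to\infty$, the sum in (c) therefore tends to

$$\sum_{j=2}^m\frac{b_{m-j}(n+a)}{b_{m-1}(n+a)}\le\sum_{j=2}^m2^{1-j}<1.$$

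Take $\Delta$ from Lemma 4.1 with $\eta=\varepsilon/2$. Then $|\Delta(1/z)|\le\eta\min(|z|^\kappa,|z|^{-\kappa})$. By Lemma 4.2, $\Delta(1/z)$ is the Laplace transform of some $f\ne0$ with $\int f=0$. Since $\omega(t)\ge\varepsilon\min(t^\kappa,t^{-\kappa})$, the bound (4.4) gives $|f|\le(2\eta/\varepsilon)g=g$. So the measure $\alpha'$ with density $g+f$ lies in $\mathcal A_p$ and has mass $a$. By (4.1), $\Pi(\alpha')=\Pi(\alpha)$. □

Platt and Trudgian (2016, Theorem 1.1), completing work of Turán, Spira and Monach, proved that $\zeta_m$ has no zero with $\operatorname{Re}w>1$ if $m\le18$ or $m\in\{20,21,28\}$, and infinitely many for every other $m$. Together with Theorems 3.1 and 4.1, this gives the following.

COROLLARY 4.1. *Let $n=1$, with any observed value.*

(i) *For $1<p<\infty$, every $\alpha\in\mathcal A_p$ is determined if and only if $\zeta_m$ has no zero with $\operatorname{Re}w>2-1/p$.*

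(ii) *Every $\alpha\in\bigcup_{p>1}\mathcal A_p$ is determined if and only if $m\le18$ or $m\in\{20,21,28\}$.*

*The "if" assertions hold for every nonempty sample whose minimum is not tied.*

The next result shows that the sample cannot be omitted in Corollary 3.1. Its hypothesis holds for all $N\ge2$ when $a\ge1$, and for all large $N$ when $a<1$.

PROPOSITION 4.1. *Let $n=0$, $N\ge2$ and $Nb_{N-1}(a)>1$. Then two distinct index measures of mass $a$, with bounded densities on $(0,\infty)$, give the same prior distribution of the population total.*

PROOF. Take $F(u_1,\dots,u_N)=Z_N(u_N,\dots,u_1)$, $\lambda_j=(N+1-j)/N$ and $c_j=b_{j-1}(a)/(N+1-j)$.

We first show that $\sigma>0$. Let $q>\sigma$. By Lemma 2.1, the function $N^{-s}D(q-s)/D(q+s)$ is bounded and holomorphic for $\operatorname{Re}s\ge0$. It has modulus $1$ on the imaginary axis, and it tends to $N^{-q}c_N/c_1$ as $s\to+\infty$. The Phragmén–Lindelöf principle gives $N^q\ge c_N/c_1=Nb_{N-1}(a)$. Letting $q\downarrow\sigma$ proves the claim.

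Choose $0<\kappa<\min(\sigma,1)$, use (4.5) with $\omega(t)=a\kappa t^\kappa1_{\{t<1\}}$, and let $\varphi=\hat\alpha$. Then $F[\varphi](Nz)/b_N(a)$ is the Laplace transform of $\Pi(\alpha)$. We have $\varphi(z)=a+O(|z|^\kappa)$ and $F_1\equiv1/N$, while $F_j\to0$ at infinity for $j\ge2$. So Lemma 4.1 applies with $v=2$.

Lemma 4.2 now gives $f\ne0$ with $\int f=0$ and $|f(y)|\le C\eta\min(1,y^{-1-\kappa})$. The density $g$ is bounded above and below by positive multiples of $\min(1,y^{-1-\kappa})$. For small $\eta$, the densities $g$ and $g+f$ are as required. □

REMARK 4.1. The restriction to a half-line cannot be omitted either. Take $m=2$ and one observation at $0$. Let $\chi$ be smooth and even, equal to $1$ for $1\le|t|\le2$, and supported in $1/2<|t|<3$. For large $a$, the function

$$A(t)=(1-\chi(t))\,ae^{-\sqrt a|t|}-\chi(t)$$

is the Fourier transform of a bounded density $g\ge(1+y^2)^{-1}$ of mass $a$. This is because the Cauchy term contributes at least $\sqrt a/\{\pi(1+y^2)\}$, and the rest is $O((1+y^2)^{-1})$ uniformly in $a$. With $2^\beta=2(1+a)$, put

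$$\Delta(t)=|t|^\beta\cos(\pi\log_2|t|)\prod_{i\ge1}\frac{1+A(2^{-i}t)}{1+a}.$$

This function is $C^2$ and vanishes for $|t|\ge2$. It is therefore the Fourier transform of a real $f=O((1+y^2)^{-1})$ with $\int f=0$. It also satisfies $\Delta(2t)=-2(1+A(t))\Delta(t)$. Since $Z_2=(u_1^2+u_2)/2$, the densities $g\pm\eta f$ give the same posterior distribution of the total for small $\eta$.

**5. Concluding remarks.** Let $\psi_m$ be the supremum of the real parts of the zeros of $\zeta_m$. When $\psi_m>1$, the least exponent allowed by Corollary 4.1(i) is $1/(2-\psi_m)$. By Montgomery (1983) and Montgomery and Vaughan (2001), both $\psi_m$ and this exponent are

$$1+\Big(\frac4\pi-1+o(1)\Big)\frac{\log\log m}{\log m}\qquad\text{as }m\to\infty.$$

The obstruction is thus present for every $m\ge29$, but it requires ever more singular densities as the population approaches its Dirichlet process limit.

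The densities in Theorem 4.1 are unbounded at the observed value, so the examples depend on the sample. Since (2.2) involves only $\alpha+\nu$, they can also be read as examples, before any sampling, of priors that have a known atom at zero.

We have not treated $p=1$. We also do not know whether (3.1) is necessary for a fixed mass $a<m$, or for samples that contain two different values.

## REFERENCES

BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

CIFARELLI, D. M. and REGAZZINI, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429–442.

DAUBECHIES, I. and LAGARIAS, J. C. (1991). Two-scale difference equations I. Existence and global regularity of solutions. *SIAM J. Math. Anal.* **22** 1388–1410.

ERICSON, W. A. (1969). Subjective Bayesian models in sampling finite populations. *J. Roy. Statist. Soc. Ser. B* **31** 195–233.

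HEWITT, E. and WILLIAMSON, J. H. (1957). Note on absolutely convergent Dirichlet series. *Proc. Amer. Math. Soc.* **8** 863–868.

KAGAN, A. M., LINNIK, YU. V. and RAO, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley, New York.

KOOSIS, P. (1988). *The Logarithmic Integral I.* Cambridge Univ. Press.

LIJOI, A. and REGAZZINI, E. (2004). Means of a Dirichlet process and multiple hypergeometric functions. *Ann. Probab.* **32** 1469–1495.

LO, A. Y. (1986). Bayesian statistical inference for sampling a finite population. *Ann. Statist.* **14** 1226–1233.

MONTGOMERY, H. L. (1983). Zeros of approximations to the zeta function. In *Studies in Pure Mathematics: To the Memory of Paul Turán* 497–506. Birkhäuser, Basel.

MONTGOMERY, H. L. and VAUGHAN, R. C. (2001). Mean values of multiplicative functions. *Period. Math. Hungar.* **43** 199–214.

PITMAN, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

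PLATT, D. J. and TRUDGIAN, T. S. (2016). Zeroes of partial sums of the zeta-function. *LMS J. Comput. Math.* **19** 37–41.

PROKHOROV, A. V. and USHAKOV, N. G. (2002). On the problem of reconstructing a summands distribution by the distribution of their sum. *Theory Probab. Appl.* **46** 420–430.

TURÁN, P. (1948). On some approximative Dirichlet-polynomials in the theory of the zeta-function of Riemann. *Danske Vid. Selsk. Mat.-Fys. Medd.* **24** (17) 1–36.
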